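\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Learnability of Random Permutation Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the statistical query complexity of learning a random permutation automaton from uniformly random inputs, up to polynomial factors and a constant in the exponent. For $n$ states, $k\ge2$ letters and words of length $T$, the exponent is $\min_{1\le m\le k}\{T\log(k/m)+(m-1)n\log n\}$. On two letters the complexity is therefore superpolynomial once $T=\omega(\log n)$, and it reaches $(n!)^{\Omega(1)}$ at $T=n\log n$. The previous factorial bound used a specially designed ensemble with $\Omega(n^3\log n)$ letters and words of length $\Omega(n^2\log n)$. We also prove a memory lower bound for arbitrary streaming learners, which is optimal for every fixed alphabet.
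\end{abstract}

\section{Introduction}

Finite automata are hard to learn in the worst case, but the hard instances are engineered to compute parities or cryptographic functions. They say little about the difficulty of learning a typical automaton from typical inputs. For this reason Angluin, Eisenstat, Kontorovich and Reyzin~\cite{AEKR} asked whether random automata can be learned with statistical queries (SQ) under the uniform distribution; see also~\cite{FR}.

There are two basic ways to draw an automaton. If each letter acts on the states as a random \emph{function}, then runs from different states merge and the automaton gradually forgets its input. Cheng~\cite{Cheng} recently gave a polynomial-time learner for random automata of this kind. If each letter acts as a random \emph{permutation}, then runs never merge. This is the setting of state tracking, where one follows an object through a sequence of shuffles. Giapitzakis, Fountoulakis, Nichani and Lee~\cite{GFNL} proved SQ hardness for an ensemble of permutation automata built from transpositions, with $\Omega(n^3\log n)$ letters for $n$ states. Their result leaves open the case of uniformly random permutations over a small alphabet, and the word length at which hardness begins.

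We settle both questions. Each of $k\ge2$ letters acts as an independent uniform permutation of $n$ states. The learner sees a start state, a uniform word of length $T$, and the final state. Put
\begin{equation}\label{eq:phi}
\Phi=\Phi(n,k,T)=\min_{m\in\{1,\dots,k\}}\Big\{T\log\frac km+(m-1)\,n\log n\Big\}.
\end{equation}
Section~\ref{sec:learn} proves the following statement, in which we ignore polynomial factors.
\begin{quote}
Learning a random permutation automaton, even weakly, has SQ complexity $e^{\Omega(\Phi)}$. With a uniform start state, every permutation automaton can be learned exactly with SQ complexity $e^{O(\Phi)}$.
\end{quote}
The constants are absolute. For a fixed alphabet, $\Phi=\Theta(\min\{T,n\log n\})$. So, up to the constant in the exponent, no SQ algorithm improves on tabulating all words or trying all automata, and random permutation automata are as hard as the worst automata. The lower bound also holds for a fixed start state and a one-bit label.

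The proof studies two automata that read the same word. Their joint state is a Markov chain, and a spectral gap for this chain makes their outputs nearly independent. The difficulty is the probability with which the gap must hold. On a fixed alphabet it fails with probability $n^{-O(1)}$, whereas we need $n^{-\Omega(n)}$. We therefore condition on one property of the first automaton, namely that it mixes $4$-tuples of states, and prove a deterministic rigidity statement. If the joint chain then mixes slowly, the second automaton must copy many transitions of the first after a relabeling of states. Such copies can be counted.

The same rigidity gives a bound outside the SQ model. In Section~\ref{sec:memory} we show the following for a fixed alphabet and $C\log n\le T\le n\log n$.
\begin{quote}
A streaming learner for a random permutation automaton needs either $e^{\Omega(T)}$ examples or $\Omega(Tn\log n)$ bits of memory. The latter is the order of memory needed to store an entire training set.
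\end{quote}

\paragraph{Related work.}
Worst-case automata are hard to learn under cryptographic assumptions~\cite{KV}, even on uniform words~\cite{DV}. Embedding parities~\cite{BFJKMR} gives a worst-case SQ bound of $2^{\Omega(\min\{T,n\})}$ on two letters. Random automata with independent transitions are SQ-hard under an adversarial input distribution~\cite{AEKR}. In our setting both the automaton and the words are uniform.

The closest result is that of~\cite{GFNL}, who construct $n!$ automata whose pairwise agreement probabilities are within $1/n!$ of chance. They use $\Omega(n^3\log n)$ letters and words of length $\Omega(n^2\log n)$, and show that their ensemble needs this length. We obtain the same parameters with ten letters and length $O(n\log n)$. Wang et al.~\cite{Wang} prove an SQ bound for a related task in which hidden permutations are interleaved with permutations given in the input. On the positive side, the algorithms of~\cite{Freund,AC} preceded~\cite{Cheng} and use additional information, namely labels along a walk or the identity of the final state.

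SQ bounds were derived from the contraction of a Markov chain on pairs by Das, Gollapudi, Kumar and Panigrahy~\cite{DGKP}, for pairs of inputs to a random deep network, and in~\cite{GFNL}, for pairs of automata. Our operator $M$ below is the one in~\cite{GFNL}. Expansion of random permutations on tuples is due to Friedman, Joux, Roichman, Stern and Tillich~\cite{FJRST}. The first step of our rigidity argument, that an approximate intertwiner of an expander has flat singular values, is a form of an idea used by Pisier~\cite{Pisier} for quantum expanders. That step leaves about $n^2$ degrees of freedom, too many for a union bound over a few permutations. Our additional step reduces them to a relabeling of the states.

\section{Background and notation}\label{sec:prelim}

Logarithms are natural. Constants, including those in $O(\cdot)$, are absolute unless we say that $k$ is fixed. Throughout, $n$ exceeds an absolute constant, while $k\ge2$ and $T\ge1$ are arbitrary. For a complex vector, matrix or tensor, $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell_2$ and $\ell_1$ norms of its entries. The operator norm is $\|\cdot\|_\op$. We identify a permutation $g\in S_n$ with the matrix that sends $e_i$ to $e_{g(i)}$.

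A \emph{permutation automaton} is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)\in S_n^k$. It is \emph{random} if it is uniform in $S_n^k$. A word $w\in[k]^T$ acts as $\sigma_w=\sigma_{w_T}\cdots\sigma_{w_1}$. An \emph{example} is a triple $(q,w,\sigma_w(q))$, where $w$ is uniform and $q$ is drawn independently from a fixed distribution $\mu$ on $[n]$. We write $\mathcal D_\sigma$ for its law. The usual choices of $\mu$ are a point mass and the uniform distribution.

Permutations act on functions on $[n]^t$ by acting on all $t$ coordinates at once. Let $A_\sigma$ be the average of the actions of the $2k$ permutations $\sigma_s^{\pm1}$, and let $\Pi$ be the average over all of $S_n$. Thus $\Pi$ is the orthogonal projection onto functions that depend only on which coordinates are equal. Let $\lambda(\sigma)$ be the maximum of $\|A_\sigma-\Pi\|_\op$ over $1\le t\le4$. For $\lambda\ge\lambda(\sigma)$ and every tensor $U$ of order at most four,
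\begin{equation}\label{eq:gap}
\ip{U}{A_\sigma U}\le\lambda\|U\|^2+(1-\lambda)\|\Pi U\|^2 .
\end{equation}
We call $\sigma$ \emph{expanding} if $\lambda(\sigma)\le\min\{k,n\}^{-1/54}$.

\begin{lemma}\label{lem:expand}
A random permutation automaton is expanding with probability at least $1-n^{-1/3}$.
\end{lemma}

For fixed $k$, a bound of this kind is in~\cite{FJRST}. We need uniformity in $k$, so we give a proof in the appendix. We also use two standard inequalities.

\begin{lemma}\label{lem:standard}
(i) (Berger's power inequality; see~\cite{Pearcy}.) Let $M$ be an operator on a finite-dimensional complex Hilbert space, with numerical radius $\eta=\max_{\|X\|=1}|\ip{X}{MX}|$. Then $\|M^T\|_\op\le2\eta^T$ for all $T\ge1$.

(ii) (Pinelis~\cite{Pinelis}.) If $Y_1,\dots,Y_k$ are independent mean-zero vectors of norm at most $B$ in a Hilbert space, then $\Pr[\|\frac1k\sum_sY_s\|\ge a]\le2\exp(-ka^2/(2B^2))$.
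\end{lemma}

\section{A rigidity property}\label{sec:rigid}

Fix two permutation automata $\sigma$ and $\tau$. Let $\mathcal X$ be the space of complex $n\times n$ matrices whose rows and columns all sum to zero. Define
\[
M:\mathcal X\to\mathcal X,\qquad MX=\frac1k\sum_{s=1}^k\sigma_sX\tau_s^{-1},
\]
and let $\eta=\eta(\sigma,\tau)\le1$ be the numerical radius of $M$. This number controls how fast the two automata decorrelate.

\begin{lemma}\label{lem:agree}
For every state $q$ and every $b\in\{\pm1\}^n$ with $\sum_ib(i)=0$,
\[
\Big|\Pr_w[\sigma_w(q)=\tau_w(q)]-\frac1n\Big|\le2\sqrt n\,\eta^T,
\qquad
\big|\E_w\,b(\sigma_w(q))\,b(\tau_w(q))\big|\le2n\,\eta^T .
\]
\end{lemma}
\begin{proof}
Put $z_i=e_i-\one/n$. The matrix $z_qz_q^*$ lies in $\mathcal X$ and has norm at most one. By Lemma~\ref{lem:standard}(i), the matrix
$Y=M^T(z_qz_q^*)=\E_w\,z_{\sigma_w(q)}z_{\tau_w(q)}^*$
has norm at most $2\eta^T$. The two quantities are $|\tr\,Y|\le\sqrt n\|Y\|$ and $|b^*Yb|\le n\|Y\|$.
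\end{proof}

We will show that, when $\sigma$ is expanding, a large value of $\eta$ forces the following structure.

\begin{definition}[$(D,\alpha)$-copy]
Given $\Gamma\subseteq[n]^2$, call a pair $(s,j)\in[k]\times[n]$ \emph{matched} if there is an $i$ such that both $(i,j)$ and $(\sigma_s(i),\tau_s(j))$ lie in $\Gamma$. We say that $\tau$ is a \emph{$(D,\alpha)$-copy} of $\sigma$ if some $\Gamma$ with at most $D$ elements in each row and each column has at least $\alpha kn$ matched pairs.
\end{definition}

For the rest of the section, $(g,h)$ is drawn uniformly from the $2k$ pairs $(\sigma_s,\tau_s)$ and $(\sigma_s^{-1},\tau_s^{-1})$. For any $n\times n$ matrix $Y$, put $KY=\E\,gYh^{-1}$. The operator $K$ is self-adjoint and has norm one. It preserves nonnegativity and fixes the all-ones matrix. For real $Y$,
\begin{equation}\label{eq:K}
\ip{Y}{KY}=\frac1k\sum_{s,j}\sum_iY_{ij}\,Y_{\sigma_s(i),\tau_s(j)} .
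\end{equation}

\subsection{Localization using tensors}

The argument has two steps. Expansion on pairs shows that a matrix attaining the numerical radius spreads its mass over many rows and columns. Expansion on $4$-tuples shows that much of this mass sits on a single entry of each column.

\begin{lemma}\label{lem:local}
Suppose that $\lambda(\sigma)\le\lambda<\eta^2$, and put
\[
\kappa=\frac n{n-1}\cdot\frac{1-\lambda}{\eta^2-\lambda}.
\]
There is a nonnegative matrix $W$ of total mass one, with row sums $r_i$ and column sums $p_j$, such that:
\begin{enumerate}
\item[(a)] its entrywise square root $V$ satisfies $\eta V\le KV$ entrywise;
\item[(b)] $\sum_ir_i^2\le\kappa/n$ and $\sum_jp_j^2\le\kappa/n$;
\item[(c)] the number $S=\sum_j\max_iW_{ij}$ satisfies $(1-\lambda)S^2\ge\eta^4-\lambda\kappa-C_0/n$, for a constant $C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a unit $X\in\mathcal X$ and a scalar $\zeta$ with $|\zeta|=1$ such that $\ip{X}{\zeta MX}=\eta$. Then $X$ maximizes the quadratic form of the Hermitian operator $(\zeta M+\bar\zeta M^*)/2$, so it is an eigenvector with eigenvalue $\eta$. That is,
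\begin{equation}\label{eq:eigen}
\eta X=\E\,[\xi\,gXh^{-1}],
\end{equation}
where $\xi=\zeta$ for the pairs $(\sigma_s,\tau_s)$ and $\xi=\bar\zeta$ for their inverses. Let $W_{ij}=|X_{ij}|^2$. Taking absolute values in \eqref{eq:eigen} gives (a).

\emph{Pairs.} Let $G=XX^*$. Every random matrix $Y$ satisfies $(\E Y)(\E Y)^*\preceq\E\,YY^*$. Hence \eqref{eq:eigen} gives
\[
\eta^2G\preceq\E\,gGg^{-1}=A_\sigma G .
\]
The diagonal entries of $G$ sum to $1$. Since $G\one=0$, its off-diagonal entries sum to $-1$. Therefore $\|\Pi G\|^2=\frac1n+\frac1{n(n-1)}=\frac1{n-1}$. As $G\succeq0$, inequality \eqref{eq:gap} yields
\[
\eta^2\|G\|^2\le\ip{G}{A_\sigma G}\le\lambda\|G\|^2+\frac{1-\lambda}{n-1}.
\]
Thus $\|X^*X\|^2=\|XX^*\|^2\le\kappa/n$. The $p_j$ and $r_i$ are the diagonal entries of these two matrices, which proves (b).

\emph{Quadruples.} Let $x_j$ be the $j$th column of $X$, so that $\|x_j\|^2=p_j$. We omit zero columns from all sums. Define
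\[
U=\sum_j\frac{x_j\otimes x_j\otimes\bar x_j\otimes\bar x_j}{p_j},
\qquad\text{so that}\qquad
\ip{U}{gU}=\sum_{j,j'}\frac{|\ip{x_{j'}}{gx_j}|^4}{p_jp_{j'}} .
\]
Taking $g$ to be the identity and using $|\ip{x_{j'}}{x_j}|^2\le p_jp_{j'}$, we get
\begin{equation}\label{eq:Unorm}
\|U\|^2\le\|X^*X\|^2\le\kappa/n .
\end{equation}
For a pair $(g,h)$, put $a_j=|\ip{x_{h(j)}}{gx_j}|$. H\"older's inequality gives
\[
|\ip{X}{gXh^{-1}}|^4\le\Big(\sum_ja_j\Big)^4
\le\Big(\sum_j\frac{a_j^4}{p_jp_{h(j)}}\Big)\Big(\sum_jp_j\Big)\Big(\sum_jp_{h(j)}\Big)\,n
\le n\ip{U}{gU}.
\]
By \eqref{eq:eigen}, $\E|\ip{X}{gXh^{-1}}|\ge\eta$. Jensen's inequality now gives
\begin{equation}\label{eq:Uform}
\ip{U}{A_\sigma U}\ge\eta^4/n .
\end{equation}

It remains to bound $\|\Pi U\|^2=\sum_O|U(O)|^2/|O|$. Here $O$ ranges over the $15$ orbits of $S_n$ on $[n]^4$, and $U(O)$ is the sum of $U$ over $O$. The orbit of constant tuples has size $n$, and its sum is $\sum_{i,j}W_{ij}^2/p_j\le S$. Every other orbit has size at least $n(n-1)$, and we claim that its sum is $O(1)$.

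To see this, fix a partition of the four coordinates, and sum $x_j\otimes x_j\otimes\bar x_j\otimes\bar x_j$ over all tuples that are constant on each block. The sum factors over the blocks. A block of size one contributes $0$, because $x_j$ sums to zero. A block of size $d\ge2$ contributes at most $p_j^{d/2}$ in modulus. The corresponding sum of $U$ thus has modulus at most $\sum_jp_j=1$. By inclusion--exclusion, each $U(O)$ is a combination of these $15$ sums with bounded coefficients. This proves the claim, and so
\[
\|\Pi U\|^2\le S^2/n+C_0/n^2 .
\]
Substituting this bound, \eqref{eq:Unorm} and \eqref{eq:Uform} into \eqref{eq:gap} proves (c).
\end{proof}

\subsection{Rounding and counting}

We next turn $W$ into a set $\Gamma$. Part (i) of the following lemma is all that a fixed alphabet requires. Part (ii) gives the dependence on $k$.

\begin{lemma}\label{lem:round}
(i) There is a constant $\epsilon_0>0$ such that, if $\sigma$ is expanding and $\eta\ge1-\epsilon_0$, then $\tau$ is a $(1,0.9)$-copy of $\sigma$.

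(ii) If $\lambda(\sigma)\le\eta^6/8$ and $n\eta^4\ge2C_0$, then $\tau$ is a $(2^{18}\eta^{-14},\,2^{-12}\eta^{11})$-copy of $\sigma$.
\end{lemma}
\begin{proof}
In both parts, $\varphi(j)$ denotes a row in which column $j$ of $W$ attains its maximum.

(i) Apply Lemma~\ref{lem:local} with the constant $\lambda=2^{-1/54}$, and put $\epsilon=1-\eta+1/n$. For small $\epsilon$ we have $\kappa\le1+O(\epsilon)$ and $S\ge1-O(\epsilon)$. By (b) and Cauchy--Schwarz, the vectors $p$ and $r$ are within $\sqrt{\kappa-1}$ of the uniform distribution in $\ell_1$.

For a map $\psi:[n]\to[n]$, let $W_\psi$ have entry $1/n$ at each position $(\psi(j),j)$ and zero elsewhere. Then
\[
\|W-W_\varphi\|_1\le2(1-S)+\|p-\one/n\|_1=O(\sqrt\epsilon).
\]
In particular, the row sums of $W_\varphi$ are within $O(\sqrt\epsilon)$ of uniform in $\ell_1$. So the image of $\varphi$ misses only $O(\sqrt\epsilon\,n)$ states. Changing that many values of $\varphi$ gives a bijection $\pi$ with $\|W-W_\pi\|_1=O(\sqrt\epsilon)$.

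Let $V_\pi$ be the entrywise square root of $W_\pi$. Both $V$ and $V_\pi$ have norm one, and $\|V-V_\pi\|^2\le\|W-W_\pi\|_1$. By (a), $\ip{V}{KV}\ge\eta$. Hence $\ip{V_\pi}{KV_\pi}\ge1-O(\epsilon^{1/4})$. By \eqref{eq:K}, the left side is the fraction of matched pairs for $\Gamma=\{(\pi(j),j):j\in[n]\}$. It is at least $0.9$ when $\epsilon_0$ is small and $n$ is large.

(ii) Apply Lemma~\ref{lem:local} with $\lambda=\eta^6/8$. Then $\kappa\le2/\eta^2$, and (c) gives $S\ge\eta^2/2$. Put
\[
\theta=2^{-8}\eta^6,\qquad R=2^{10}\eta^{-8}.
\]
Call the entry $(i,j)$ \emph{light} if $W_{ij}<\theta/n$, and \emph{crowded} if $\max\{r_i,p_j\}>R/n$. By (b), the crowded entries have total mass at most $2\kappa/R\le\theta$. Let $\Gamma$ consist of the entries that are neither light nor crowded. It has at most $R/\theta=2^{18}\eta^{-14}$ elements in any row or column.

Let $V_\Gamma$ and $V_0$ be the restrictions of $V$ to $\Gamma$ and to the $n$ entries $(\varphi(j),j)$. By (a),
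\[
\ip{V_0}{KV}\ge\eta S\ge\eta^3/2 .
\]
We replace both matrices by $V_\Gamma$. Deleting the crowded entries of $V$ loses at most $\sqrt\theta$. Deleting its light entries loses at most $\sqrt{\theta/n}\,\|V_0\|_1\le\sqrt\theta$. The part of $V_0$ outside $\Gamma$ has squared norm at most $2\theta$, and the rest of $V_0$ is entrywise at most $V_\Gamma$. Therefore
\[
\ip{V_\Gamma}{KV_\Gamma}\ge\eta^3/2-4\sqrt\theta=\eta^3/4 .
\]
In \eqref{eq:K} with $Y=V_\Gamma$, the inner sum vanishes unless $(s,j)$ is matched. It is always at most $R/n$, by Cauchy--Schwarz. So the fraction of matched pairs is at least $\eta^3/(4R)=2^{-12}\eta^{11}$.
\end{proof}

Copies are rare, whatever $\sigma$ is.

\begin{lemma}\label{lem:count}
Let $D\ge1$ be an integer and $0<\alpha\le1$, with $e^2D^2\le\alpha n$. For every $\sigma$, a random $\tau$ is a $(D,\alpha)$-copy of $\sigma$ with probability at most
\[
(n+1)^{Dn}\Big(\frac{e^2D^2}{\alpha n}\Big)^{\alpha kn}.
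\]
\end{lemma}
\begin{proof}
There are at most $(n+1)^{Dn}$ choices of $\Gamma$. Fix one. For each pair $(s,j)$, at most $D^2$ values of $\tau_s(j)$ make it matched. A uniform permutation takes prescribed values at $d$ given points with probability at most $1/(n(n-1)\cdots(n-d+1))\le(e/n)^d$. Hence any $a=\lceil\alpha kn\rceil$ given pairs are all matched with probability at most $(eD^2/n)^a$. There are $\binom{kn}a\le(e/\alpha)^a$ ways to choose these pairs.
\end{proof}

Combining the last two lemmas gives the main result of the section.

\begin{theorem}\label{thm:rigid}
There is a constant $c_1>0$ such that, for every expanding $\sigma$ and every $m\in[k]$, a random $\tau$ satisfies
\[
\Pr_\tau\Big[\eta(\sigma,\tau)>\Big(\frac m{2k}\Big)^{c_1}\Big]\le n^{-0.3mn}.
\]
\end{theorem}
\begin{proof}
Put $\omega=k/m$, and let $\omega_0\ge2$ be a sufficiently large constant. Choose $c_1\le1/4000$ so that $(2\omega_0)^{-c_1}\ge1-\epsilon_0$.

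Suppose first that $\omega\le\omega_0$. By Lemma~\ref{lem:round}(i), the event implies that $\tau$ is a $(1,0.9)$-copy. Since $k\ge2$, Lemma~\ref{lem:count} bounds its probability by
\[
(n+1)^n\big(e^2/(0.9n)\big)^{0.9kn}\le n^{-0.3kn}.
\]

In the remaining cases, the event implies $\eta>\eta_0:=\omega^{-1/2000}$. Suppose that $\omega_0<\omega\le n^4$. Then $\min\{k,n\}\ge\omega^{1/4}$, so $\lambda(\sigma)\le\omega^{-1/216}\le\eta_0^6/8$. Also $n\eta_0^4\ge n^{0.99}\ge2C_0$. By Lemma~\ref{lem:round}(ii), $\tau$ is a $(D,\alpha)$-copy with $D=\lfloor\omega^{1/50}\rfloor$ and $\alpha=\omega^{-1/50}$. We have
\[
\frac{e^2D^2}{\alpha n}\le n^{-1/2},\qquad\frac{\alpha k}2=\frac{m\,\omega^{49/50}}2\ge2D+m .
\]
Lemma~\ref{lem:count} bounds the probability by $n^{2Dn-\alpha kn/2}\le n^{-mn}$.

Finally, suppose that $\omega>n^4$. The operator $M$ is an average of $k$ independent mean-zero unitary operators on $\mathcal X$. Each has Hilbert--Schmidt norm $n-1$. The Hilbert--Schmidt norm of $M$ is at least $\eta$, so Lemma~\ref{lem:standard}(ii) bounds the probability by
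\[
2\exp\big(-k\eta_0^2/(2n^2)\big)\le2\exp(-mn^{1.99}/2)\le n^{-mn}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:family}
Draw $J=\lceil n^{kn/10}\rceil$ automata independently and uniformly from the expanding ones. With probability $1-o(1)$, every two of them satisfy $\eta\le2^{-c_1}$.
\end{corollary}
\begin{proof}
Take $m=k$ in Theorem~\ref{thm:rigid}. By Lemma~\ref{lem:expand}, conditioning $\tau$ to be expanding at most doubles the probability. A union bound gives failure probability at most $2J^2n^{-0.3kn}=o(1)$.
\end{proof}

With $k=10$ and $T\ge Cn\log n$, this corollary and Lemma~\ref{lem:agree} give $n!$ automata whose pairwise agreement probabilities are within $1/n!$ of $1/n$.

\section{Learnability}\label{sec:learn}

We now apply Theorem~\ref{thm:rigid} to learning. We first show that a fixed statistic can rarely tell the examples of an expanding automaton from noise. The SQ lower bound follows from this. We end the section with a matching algorithm.

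\subsection{Correlation with a fixed statistic}

Let $\mathcal D_0$ be the law of $(q,w,y)$ when $y$ is uniform in $[n]$ and independent of $(q,w)$. For a function $\psi$ of an example, put $\Delta_\sigma(\psi)=\E_{\mathcal D_\sigma}\psi-\E_{\mathcal D_0}\psi$. Let $I_\sigma$ be the indicator that $\sigma$ is expanding.

\begin{lemma}\label{lem:corr}
There is a constant $c>0$ such that every $\psi$ with values in $[-1,1]$ satisfies
\[
\E_\sigma\big[I_\sigma\,|\Delta_\sigma(\psi)|\big]\le2n\,e^{-c\Phi}.
\]
\end{lemma}
\begin{proof}
We work in $L^2(\mathcal D_0)$. Let $f_\sigma(q,w,y)=n\one[y=\sigma_w(q)]-1$. Then
\[
\Delta_\sigma(\psi)=\ip{\psi}{f_\sigma},\qquad
\ip{f_\sigma}{f_\tau}=n\Pr_{q,w}[\sigma_w(q)=\tau_w(q)]-1 .
\]
By Lemma~\ref{lem:agree}, $|\ip{f_\sigma}{f_\tau}|\le\min\{n,\,2n^{3/2}\eta(\sigma,\tau)^T\}$.

Let $m$ be the least positive integer with $mn\log n\ge\Phi/2$. Since $\Phi\le(k-1)n\log n$, we have $m\le k$. Since $(m-1)n\log n\le\Phi/2$, definition \eqref{eq:phi} gives $T\log(k/m)\ge\Phi/2$. For independent random $\sigma$ and $\tau$, Theorem~\ref{thm:rigid} now yields
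\[
\E\big[I_\sigma\,|\ip{f_\sigma}{f_\tau}|\big]
\le2n^{3/2}\Big(\frac m{2k}\Big)^{c_1T}+n\cdot n^{-0.3mn}
\le3n^{3/2}e^{-c_1\Phi/2}.
\]
Let $\varsigma_\sigma$ be the sign of $\Delta_\sigma(\psi)$. By Cauchy--Schwarz,
\[
\E_\sigma\big[I_\sigma|\Delta_\sigma(\psi)|\big]
=\ip{\psi}{\E_\sigma[I_\sigma\varsigma_\sigma f_\sigma]}
\le\Big(\E\big[I_\sigma I_\tau|\ip{f_\sigma}{f_\tau}|\big]\Big)^{1/2}.
\]
The lemma follows with $c=c_1/4$.
\end{proof}

The indicator $I_\sigma$ cannot be dropped. With probability $n^{-k}$, a given start state is fixed by every letter, and the test $y=q$ detects this at every word length.

\subsection{Hardness for statistical queries}

In the SQ model of Kearns~\cite{Kearns}, the learner adaptively submits functions $\psi$ of an example, with values in $[-1,1]$. An oracle of \emph{tolerance} $\delta$ may answer with any number within $\delta$ of $\E_{\mathcal D_\sigma}\psi$. The \emph{SQ complexity} of an algorithm is the larger of its number of queries and $1/\delta$. Its computation is unrestricted.

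We let the queries see the final state $y$, but ask the learner to predict only a label $b(y)$. Here $b$ is any known function on $[n]$. The chance level is $\beta=\max_z|b^{-1}(z)|/n$. Predicting the state itself has $\beta=1/n$, and an acceptor with half of its states accepting has $\beta=1/2$. A random accepting set is covered by conditioning on it.

\begin{theorem}\label{thm:sq}
Fix any start distribution $\mu$ and any labeling $b$. Consider a randomized algorithm that makes at most $Q$ queries of tolerance $\delta$ and outputs a predictor $H$. There is a valid oracle such that, over a random $\sigma$ and the coins of the algorithm,
\[
\Pr\Big[\Pr_{q,w}\big[H(q,w)=b(\sigma_w(q))\big]>\beta+\delta\Big]
\le n^{-1/3}+\frac{2n(Q+1)}{\delta}\,e^{-c\Phi(n,k,T)} .
\]
\end{theorem}
\begin{proof}
The oracle answers $\E_{\mathcal D_0}\psi$ whenever this is allowed, and gives the exact value otherwise. Fix the coins. Let $\psi_1,\dots,\psi_Q$ and $H_0$ be the queries and output produced when every answer is the expectation under $\mathcal D_0$. They do not depend on $\sigma$. Put $\psi_{Q+1}(q,w,y)=\one[H_0(q,w)=b(y)]$, so that $\E_{\mathcal D_0}\psi_{Q+1}\le\beta$.

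If $|\Delta_\sigma(\psi_i)|\le\delta$ for all $i\le Q+1$, then the algorithm outputs $H_0$, whose accuracy is at most $\beta+\delta$. Lemma~\ref{lem:expand}, Lemma~\ref{lem:corr} and Markov's inequality bound the probability that this condition fails.
\end{proof}

In particular, beating chance by $\delta$ with probability $1/2$ requires $(Q+1)/\delta\ge e^{c\Phi}/(5n)$. On two letters this is superpolynomial in $n$ exactly when $T=\omega(\log n)$.

\subsection{A matching upper bound}

The two terms in \eqref{eq:phi} come from a simple algorithm. It restricts attention to words that use a sub-alphabet of size $m$ in all positions but one, and searches exhaustively over the actions of those letters.

\begin{theorem}\label{thm:upper}
Let $\mu$ be uniform. There is an algorithm of SQ complexity at most $6n^2k^2T\,e^{3\Phi}$ that, for every permutation automaton $\sigma$, determines $\sigma_w$ for all $w\in[k]^T$.
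\end{theorem}
\begin{proof}
Let $m$ attain the minimum in \eqref{eq:phi}. If $m=1$, then $e^\Phi=k^T$. Query the probability of each of the $n^2k^T$ triples with tolerance $1/(3nk^T)$. This reveals every $\sigma_w$.

Now let $m\ge2$. For a position $t$ and a letter $s$, let $\mathcal E_{t,s}$ be the event that $w_t=s$ and all other letters of $w$ lie in $[m]$. It has probability $\gamma=(m/k)^{T-1}/k$. For each assignment $\tau$ of permutations to the letters in $[m]\cup\{s\}$, query
\[
\Pr[\mathcal E_{t,s}\text{ and }y\ne\tau_w(q)]
\]
with tolerance $\delta=\gamma/(6nkT)$. Keep an assignment with the smallest answer. The true assignment has value zero, so the one we keep has value at most $2\delta$. As $q$ is uniform, it satisfies $\tau_w=\sigma_w$ on all but a $2\delta n/\gamma=1/(3kT)$ fraction of the words in $\mathcal E_{t,s}$.

For $u\in[m]^T$, let $u^{t,s}$ be $u$ with its $t$th letter replaced by $s$. By a union bound, for at least two thirds of the words $u$ we predict all $kT$ permutations $\sigma_{u^{t,s}}$ correctly. These include $\sigma_u$. Writing $P_t=\sigma_{u_t}\cdots\sigma_{u_1}$, we have $\sigma_u^{-1}\sigma_{u^{t,s}}=P_t^{-1}\sigma_sP_{t-1}$. So for every $w\in[k]^T$ the following product telescopes:
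\[
\sigma_w=\sigma_u\,\big(\sigma_u^{-1}\sigma_{u^{T,w_T}}\big)\cdots\big(\sigma_u^{-1}\sigma_{u^{1,w_1}}\big).
\]
We evaluate the right side with our predictions and take the majority over $u$. This gives $\sigma_w$.

The number of queries is at most $kT(n!)^{m+1}\le kTe^{3\Phi}$, because $m+1\le3(m-1)$. Also $1/\delta\le6nk^2Te^\Phi$.
\end{proof}

For fixed $k$, only the two extreme strategies are needed. Tabulation and exhaustive search learn any $n$-state automaton to error $1/10$, under any $\mu$. The better of the two has SQ complexity $n^{O(1)}e^{O(\min\{T,n\log n\})}$. So for a fixed alphabet, Theorem~\ref{thm:sq} is tight for every start distribution and matches the worst case over all automata.

\section{On extending to bounded memory}\label{sec:memory}

A \emph{streaming learner} reads independent examples one at a time and keeps a bounded number of bits between them. Its updates are arbitrary, and its output is a function of its final memory state. One-pass stochastic gradient descent with finite-precision parameters is an example, for any architecture and with batch size one.

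We use the following theorem of Garg, Raz and Tal. A sign matrix defines a learning problem in which a uniform column is hidden, and each example is a uniform row index together with the entry of the hidden column in that row.

\begin{theorem}[\cite{GRT}]\label{thm:grt}
Let $a_1,a_2\ge r$, with $r$ sufficiently large. Suppose that every submatrix with at least a $2^{-a_1}$ fraction of the rows and a $2^{-a_2}$ fraction of the columns has average entry at most $2^{-r}$ in absolute value. Then a streaming learner that identifies the hidden column with probability at least $1/3$ needs $\Omega(a_1a_2)$ bits of memory or $2^{\Omega(r)}$ examples.
\end{theorem}

\begin{theorem}\label{thm:memory}
Let $n$ be even and $C\log n\le T\le kn\log n$, for a sufficiently large constant $C$. Fix a start state $q$ and a labeling $b\in\{\pm1\}^n$ with $\sum_ib(i)=0$. Suppose a streaming learner receives examples $(w,b(\sigma_w(q)))$ from a random $\sigma$, and with probability at least $1/2$ outputs a predictor of error at most $1/10$. Then it uses $\Omega(Tkn\log n)$ bits of memory or $e^{\Omega(T)}$ examples.
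\end{theorem}
\begin{proof}
Draw a family of $J$ automata as in Corollary~\ref{cor:family}. By Lemma~\ref{lem:expand}, the learner's success probability on a uniform member of the family has expectation at least $1/2-o(1)$. So we can fix a family for which this probability is at least $1/3$ and every pair has $\eta\le2^{-c_1}$. We can fix the learner's coins as well.

Form the sign matrix with entries $b(\sigma_w(q))$, whose rows are the words and whose columns are the members of the family. Put $\epsilon=e^{-c_1T/2}$. By Lemma~\ref{lem:agree} and $T\ge C\log n$, distinct columns have correlation at most $2n2^{-c_1T}\le\epsilon$ in absolute value. They therefore disagree on more than a fifth of the rows. So a predictor of error at most $1/10$ identifies the hidden column.

Since $T\le kn\log n$, we have $J^{-1/2}\le\epsilon$. The average of any set of at least $\sqrt J$ columns thus has mean square at most $J^{-1/2}+\epsilon\le2\epsilon$. By Cauchy--Schwarz, its mean over any set containing at least a $\sqrt\epsilon$ fraction of the rows is at most $\sqrt2\,\epsilon^{1/4}$ in absolute value. Theorem~\ref{thm:grt} applies with
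\[
a_1=\tfrac12\log_2\tfrac1\epsilon=\Theta(T),\qquad
a_2=\tfrac12\log_2J=\Theta(kn\log n),\qquad
r=\tfrac14\log_2\tfrac1\epsilon-\tfrac12=\Theta(T).\qedhere
\]
\end{proof}

For fixed $k$ the memory bound is optimal. There are at most $n^{kn}$ automata, so it suffices to store $O(n\log n)$ examples of $O(T)$ bits each and output any automaton consistent with them.

\section{Conclusions}

Up to polynomial factors, learning a random permutation automaton from uniform inputs has SQ complexity $e^{\Theta(\Phi)}$, for all alphabet sizes and word lengths. On a fixed alphabet, typical permutation automata are as hard in this sense as the worst automata. The reason is that an expanding automaton stays correlated only with automata that copy many of its transitions. We have not optimized the constant in the exponent, and its true value is open. Our lower bounds concern SQ and streaming learners. Whether every polynomial-time algorithm fails on these automata is also open.

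\appendix
\section{Proof of Lemma~\ref{lem:expand}}

We use the trace method of Broder and Shamir~\cite{BS}, applied to tuples as in~\cite{FJRST}, and keep track of $k$.

\begin{proof}
Every orbit of $S_n$ on tuples of length at most four is a copy of the set of $t$-tuples of distinct states, for some $t\le4$. Fix $t$ and restrict $A_\sigma$ and $\Pi$ to this set. Let $\ell$ be the least even integer that is at least $25\log n/\log k$, so that $2\le\ell=O(\log n)$. Let $u$ be a product of $\ell$ independent uniform elements among the $k$ generators of the free group and their inverses. Then
\begin{equation}\label{eq:trace}
\|A_\sigma-\Pi\|_\op^\ell\le\tr A_\sigma^\ell-1=\E_u[\mathrm{fix}(\sigma_u)]-1,
\end{equation}
where $\mathrm{fix}$ counts the fixed $t$-tuples. Call $u$ \emph{degenerate} if it is the identity or a proper power.

\emph{Degenerate elements are rare.} Let $P$ be the transition operator of the simple random walk on the free group. Put $\phi(z)=(2k-1)^{-|z|/2}$, where $|z|$ is the reduced length, and $\rho=\sqrt{2k-1}/k\le k^{-1/5}$. A direct check gives $P\phi\le\rho\phi$. Since $P$ is symmetric and $\phi$ equals one at the identity,
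\[
\Pr[u=z]\le(P^\ell\phi)(z)\le\rho^\ell\phi(z).
\]
A proper power of reduced length $d$ has reduced form $av^pa^{-1}$ with $p\ge2$. It is determined by $|a|$, $|v|$ and its first $\lfloor d/2\rfloor$ letters. So there are at most $2d^2(2k-1)^{d/2}$ of them. Summing over $d\le\ell$, we find that $u$ is degenerate with probability $O(\ell^3\rho^\ell)=O(\ell^3n^{-5})$. As $\mathrm{fix}\le n^4$, these elements contribute $O(\ell^3/n)$ to \eqref{eq:trace}.

\emph{Other elements fix at most about one tuple on average.} Fix a nondegenerate $u$. Conjugation does not change $\mathrm{fix}(\sigma_u)$, so we may assume that $u$ is cyclically reduced, of length at most $\ell$. Fix $t$ distinct start states. Follow $u$ from each in turn, revealing values of the permutations only when they are needed.

Call a step \emph{free} if it reveals a new value. Given the past, a free step lands on any specified state with probability at most $1/(n-t\ell)$. Call a free step a \emph{coincidence} if it lands on a start state or on a state already visited. The probability of at least $t+1$ coincidences is at most
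\[
(t\ell)^{t+1}\Big(\frac{t(\ell+1)}{n-t\ell}\Big)^{t+1}=O(\ell^{10}n^{-t-1}).
\]

Suppose that all $t$ paths return to their starts and there are at most $t$ coincidences. In the revealed graph, the number of edges minus the number of vertices equals the number of coincidences minus $t$, which is at most zero. Since $u$ is cyclically reduced, every vertex has degree at least two, with loops counted twice. So the graph is a disjoint union of cycles.

Each path goes around its cycle exactly once, because $u$ is not a proper power. If two start states lay on the same cycle, then $u$ would equal either a nontrivial rotation of itself or a rotation of $u^{-1}$. The first would make $u$ a proper power. The second is impossible, since no nontrivial element of a free group is conjugate to its inverse. Hence the paths are disjoint simple cycles. The last step of each is then free and lands on its start, which has probability at most $(n-t\ell)^{-t}$. Summing over the start tuples,
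\[
\E_\sigma\,\mathrm{fix}(\sigma_u)\le\Big(\frac n{n-t\ell}\Big)^t+O(\ell^{10}/n)=1+O(\ell^{10}/n).
\]

\emph{Conclusion.} By \eqref{eq:trace}, $\E\|A_\sigma-\Pi\|_\op^\ell=O(\log^{10}n/n)$. Markov's inequality and a union bound over $t$ give $\lambda(\sigma)^\ell\le n^{-1/2}$ with probability at least $1-n^{-1/3}$. Since $\ell\le27\log n/\log\min\{k,n\}$, this implies $\lambda(\sigma)\le\min\{k,n\}^{-1/54}$.
\end{proof}

\end{document}
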